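\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\kket}[1]{|{#1}\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle{#1}|}
\newcommand{\ip}[2]{\langle\!\langle{#1}|{#2}\rangle\!\rangle}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}\nolimits}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\MQ}{\mathcal{M}_0^{\mathrm{QNS}}}
\newcommand{\ME}{\mathcal{M}_0^{\mathrm{SE}}}
\newcommand{\CQ}{\mathcal{C}_0^{\mathrm{QNS}}}
\newcommand{\CE}{\mathcal{C}_0^{\mathrm{SE}}}

\begin{document}

\title{One-shot non-signalling assisted zero-error capacity of qubit channels: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Park and Lee proved that one use of a channel with qubit input and qubit output carries exactly $4/\dim S$ messages without error, where $S$ is its noncommutative graph, whether the assistance is shared entanglement or a quantum non-signalling correlation. In particular, one use of a nonunital qubit channel carries no information without error. We give a short proof of this theorem. The two case analyses in the original proof are replaced by a single observation: for a qubit channel $\cN$, the spin flip of the Choi-Jamio{\l}kowski matrix $J$ is $J-I\otimes(\cN(I)-I)$, so this operator is positive semidefinite.
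\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Zero-error information theory asks how many messages a noisy channel can carry when the receiver must always decode correctly~\cite{Shannon56,KO98}. The answer depends on what the two parties share beforehand. Entanglement can enlarge it even for a classical channel~\cite{CLMW10}, and so can classical non-signalling correlations~\cite{CLMW11}.

Both resources belong to the class of quantum non-signalling (QNS) correlations, the bipartite quantum channels that allow no communication in either direction. We write $\ME(\cN)$ and $\MQ(\cN)$ for the largest numbers of messages that one use of a channel $\cN$ carries without error, given shared entanglement and QNS correlations, respectively. Thus $\ME\le\MQ$. Duan, Severini, and Winter~\cite{DSW13} showed that $\ME(\cN)$ is determined by the \emph{noncommutative graph}
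\[
S=\mathrm{span}\{E_i^\dagger E_j\},
\]
where the $E_i$ are Kraus operators of $\cN$. Duan and Winter~\cite{DW16} expressed $\MQ(\cN)$ as the integer part of the value $\Upsilon(\cN)$ of a semidefinite program (SDP).

By a \emph{qubit channel} we mean a channel whose input and output are both two-dimensional. For every such channel, Park and Lee~\cite{PL15} proved that
\begin{equation}\label{eq:main}
\MQ(\cN)=\ME(\cN)=\frac{4}{\dim S}.
\end{equation}
The difficulty lies in the nonunital channels, for which one must show that $\Upsilon(\cN)=1$ and that $\dim S=4$. Their proof, the only earlier one we know of, treats these two statements by separate calculations in coordinates. Each calculation is divided according to the rank of the Choi-Jamio{\l}kowski (CJ) matrix and then into subcases, and the second requires an analysis of the minors of a $4\times9$ matrix.

In this paper, we derive both statements from one lemma, whose proof takes a few lines and makes no distinction between ranks. Its tool is the two-qubit spin flip, familiar from the work of Hill and Wootters on concurrence~\cite{HW97,Wootters98}. The positivity of the spin flip is well known, and Chiribella and Liu~\cite{CL20} proved the closely related fact that projecting onto the span of the unital qubit channels preserves complete positivity. Our contribution is to apply the spin flip to the kernel of the CJ matrix, where it controls both the SDP and the noncommutative graph. For unital channels the argument of Ref.~\cite{PL15} is already short, and we follow it with all details included. The only results on capacities that we quote are the two general ones from Refs.~\cite{DSW13,DW16} mentioned above.

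Section~\ref{sec:one-shot} computes $\Upsilon$ for all qubit channels and contains the key step, Lemma~\ref{Lem:key}. Section~\ref{sec:SE} proves Eq.~(\ref{eq:main}) and determines the asymptotic entanglement-assisted capacity of qubit channels. Section~\ref{sec:conclusion} discusses the scope of the argument.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{One-shot QNS assisted capacities of qubit channels}
\label{sec:one-shot}

For an operator $E$, put $\kket{E}=\sum_k\ket{k}_A\otimes E\ket{k}_B$. Then
\begin{equation}\label{eq:vec}
\ip{E}{F}=\Tr E^\dagger F,\qquad \Tr_A\kket{E}\bbra{E}=EE^\dagger .
\end{equation}
The CJ matrix of a channel $\cN$ with Kraus operators $E_i$ is $J=\sum_i\kket{E_i}\bbra{E_i}$. It satisfies $\Tr_BJ=I$ and $\Tr_AJ=\cN(I)$. We shall use the standard fact that if $M,V\ge0$, then $\Tr MV\ge0$, with equality only when $MV=0$.

The formula of Duan and Winter~\cite[Theorem~1]{DW16} is the following.

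\begin{Lem}\label{Lem:SDP}
Let $P$ be the projection onto the support of the CJ matrix of a channel $\cN$. Then $\MQ(\cN)=\lfloor\Upsilon(\cN)\rfloor$, where $\Upsilon(\cN)$ is the maximum of $\Tr R$ over all operators $R$ on $A$ and $U$ on $A\otimes B$ such that
\begin{align}
&0\le U\le R\otimes I, \label{eq:c1}\\
&\Tr_AU=I, \label{eq:c2}\\
&\Tr P(R\otimes I-U)=0. \label{eq:c3}
\end{align}
\end{Lem}

Now let $\cN$ be a qubit channel, and set
\[
D=\cN(I)-I .
\]
This matrix is Hermitian and traceless, and it vanishes exactly when $\cN$ is unital. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices $X,Y,Z$. Since $\Tr_BJ=I$ and $\Tr_AJ=I+D$, the Pauli expansion of $J$ has the form
\begin{equation}\label{eq:expansion}
J=\frac12\,I\otimes(I+D)+\sum_{i,j=1}^3t_{ij}\,\sigma_i\otimes\sigma_j
\end{equation}
with real coefficients $t_{ij}$.

\subsection{Unital qubit channels}
\label{subsec:unital}

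\begin{Def}
For $g=(a,b)\in\mathbb{Z}_2^2$, let $W_g=X^aZ^b$. A \emph{Pauli channel} is a channel of the form $\rho\mapsto\sum_gp_gW_g\rho W_g^\dagger$, where $\{p_g\}$ is a probability distribution.
\end{Def}

Composing a channel with unitaries at the input and output changes none of $\Upsilon$, $\mathrm{rank}\,J$, $\dim S$, or the capacities. Up to such unitaries, every unital qubit channel is a Pauli channel~\cite{KR01}. We recall the reason. By the singular value decomposition, the real matrix $(t_{ij})$ is made diagonal by two rotations in $SO(3)$, and these are implemented by unitaries at the input and output. When $D=0$, the matrix $J$ thereby becomes a combination of $I\otimes I$ and the $\sigma_i\otimes\sigma_i$. It is then diagonal in the Bell basis $\{\kket{W_g}/\sqrt2\}$, which means that the channel is a Pauli channel.

The next theorem and its proof follow Ref.~\cite{PL15}. We state it for tensor products, which will be useful in Section~\ref{sec:SE}.

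\begin{Thm}\label{Thm:unital}
Let $\cN_1,\dots,\cN_n$ be unital qubit channels whose CJ matrices have ranks $k_1,\dots,k_n$. Then
\[
\Upsilon(\cN_1\otimes\cdots\otimes\cN_n)=\prod_{l=1}^n\frac{4}{k_l}.
\]
\end{Thm}

\begin{proof}
We may take each $\cN_l$ to be a Pauli channel. Its support projection is a sum of $k_l$ Bell projections, so both of its partial traces are $(k_l/2)I$. Hence both partial traces of the support projection $P$ of the product channel are $cI$, where $c=\prod_l(k_l/2)$. Every feasible pair $(R,U)$ satisfies
\[
c\Tr R=\Tr P(R\otimes I)=\Tr PU\le\Tr U=2^n .
\]
The pair $R=I/c$, $U=P/c$ is feasible and attains this bound.
\end{proof}

\subsection{Nonunital qubit channels}
\label{subsec:nonunital}

All that we need about nonunital channels comes from the following lemma.

\begin{Lem}\label{Lem:key}
Let $\cN$ be a nonunital qubit channel. If an operator $V\ge0$ on $A\otimes B$ satisfies
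\[
JV=0\quad\text{and}\quad\Tr(D\,\Tr_AV)\ge0,
\]
then $V=0$.
\end{Lem}

\begin{proof}
The spin flip $\tilde J=(Y\otimes Y)J^T(Y\otimes Y)$ is positive semidefinite, because $J^T$ is. The map $M\mapsto YM^TY$ fixes $I$ and changes the sign of each $\sigma_i$. Applied to both factors in Eq.~(\ref{eq:expansion}), it changes only the sign of $D$, and so
\begin{equation}\label{eq:flip}
\tilde J=J-I\otimes D .
\end{equation}
Since $JV=0$, we have $\tilde JV=-(I\otimes D)V$. Taking the trace gives
\[
0\le\Tr\tilde JV=-\Tr(D\,\Tr_AV)\le0 .
\]
Thus $\tilde JV=0$, that is, $(I\otimes D)V=0$. A nonzero traceless Hermitian $2\times2$ matrix is invertible, so $V=0$.
\end{proof}

Equivalently, the quadratic form of $I\otimes D$ is negative definite on the kernel of $J$.

\begin{Thm}\label{Thm:nonunital}
Every nonunital qubit channel $\cN$ has $\Upsilon(\cN)=1$, and hence $\MQ(\cN)=1$.
\end{Thm}

\begin{proof}
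Let $(R,U)$ be feasible, and put $V=R\otimes I-U$. By (\ref{eq:c1}) and (\ref{eq:c3}), $V\ge0$ and $PV=0$, so $JV=0$. By (\ref{eq:c2}),
\[
\Tr_AV=(\Tr R-1)I .
\]
Since $D$ is traceless, $\Tr(D\,\Tr_AV)=0$. Lemma~\ref{Lem:key} gives $V=0$, and therefore $\Tr R=1$. Finally, a feasible pair exists, namely $R=I/2$ and $U=(I\otimes I)/2$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison with the entanglement-assisted capacities}
\label{sec:SE}

We first express $\MQ$ through the noncommutative graph. For a subgroup $G$ of $\mathbb{Z}_2^2$, let
\[
S_G=\mathrm{span}\{W_g:g\in G\},
\]
so that $\dim S_G=|G|$.

\begin{Thm}\label{Thm:graph}
Let $\cN$ be a qubit channel with noncommutative graph $S$. Then $S$ is unitarily conjugate to $S_G$ for some subgroup $G$, and
\[
\MQ(\cN)=\frac{4}{\dim S}.
\]
If $\cN$ is nonunital, then $\dim S=4$.
\end{Thm}

\begin{proof}
Suppose first that $\cN$ is unital. We may assume that it is a Pauli channel. Let $T=\{g:p_g>0\}$, so that $|T|=\mathrm{rank}\,J$. Since $W_g^\dagger W_h=\pm W_{g+h}$, the space $S$ is spanned by the $W_g$ with $g\in T+T$. For $|T|=1,2,3,4$, the set $T+T$ is a subgroup of order $1,2,4,4$, respectively. In each case $4/\dim S=\lfloor4/|T|\rfloor$, which equals $\MQ(\cN)$ by Theorem~\ref{Thm:unital}.

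Now let $\cN$ be nonunital. By Theorem~\ref{Thm:nonunital}, it remains to prove that $\dim S=4$, for then $S=S_G$ with $G=\mathbb{Z}_2^2$. Suppose that $\dim S<4$. As $S$ is closed under adjoints, some nonzero Hermitian matrix $H$ is orthogonal to $S$. As $I\in S$, this matrix is traceless, so we can rescale it to have $H^2=I$. Put
\[
V=\sum_j\kket{E_jH}\bbra{E_jH}\ge0 .
\]
By Eq.~(\ref{eq:vec}), $\ip{E_i}{E_jH}=\Tr E_i^\dagger E_jH=0$ for all $i$ and $j$, so $JV=0$. By Eq.~(\ref{eq:vec}) again,
\[
\Tr_AV=\cN(H^2)=I+D .
\]
Hence $V\ne0$ and $\Tr(D\,\Tr_AV)=\Tr D^2\ge0$, which contradicts Lemma~\ref{Lem:key}.
\end{proof}

The asymptotic entanglement-assisted capacity is
\[
\CE(\cN)=\lim_{n\to\infty}\frac1n\log\ME(\cN^{\otimes n}).
\]
The values of $\ME$ and $\CE$ for qubit inputs were found in Ref.~\cite{DSW13}. We derive the values we need directly, using from that paper only the general fact that two channels with the same noncommutative graph have the same $\ME$.

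\begin{Cor}\label{Cor:SE}
Let $\cN$ be a qubit channel with noncommutative graph $S$. For every $n\ge1$,
\[
\ME(\cN^{\otimes n})=\left(\frac{4}{\dim S}\right)^n .
\]
In particular, $\ME(\cN)=\MQ(\cN)$ and $\CE(\cN)=\log\MQ(\cN)$.
\end{Cor}

\begin{proof}
By Theorem~\ref{Thm:graph}, we may assume that $S=S_G$. Let $\cN_G$ be the Pauli channel whose distribution is uniform on $G$. Both $\cN^{\otimes n}$ and $\cN_G^{\otimes n}$ have noncommutative graph $S_G^{\otimes n}$. Thus, by Lemma~\ref{Lem:SDP} and Theorem~\ref{Thm:unital},
\[
\ME(\cN^{\otimes n})=\ME(\cN_G^{\otimes n})\le\Upsilon(\cN_G^{\otimes n})=\left(\frac{4}{|G|}\right)^n .
\]

Dense coding~\cite{BW92} over $\cN_G$ attains this bound. To send one of the $4/|G|$ cosets $h+G$, the sender applies $W_h$ to her half of the shared state $\kket{I}/\sqrt2$ and transmits that half. The receiver then holds a mixture of the Bell states with labels in $h+G$, so a Bell measurement identifies the coset. Doing this for each of the $n$ uses sends $(4/|G|)^n$ messages without error.

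The last two assertions now follow from Theorem~\ref{Thm:graph}.
\end{proof}

\begin{Rem}
The equality of the two kinds of assistance concerns a single use of the channel. As noted in Ref.~\cite{PL15}, a Pauli channel with exactly three nonzero probabilities has $\CE=0$, whereas by Theorem~\ref{Thm:unital} its asymptotic QNS assisted capacity $\CQ=\lim_n\frac1n\log\Upsilon(\cN^{\otimes n})$ is $\log(4/3)$.
\end{Rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conclusion}

We have reproved the theorem of Park and Lee that $\MQ=\ME=4/\dim S$ for all qubit channels, together with the exact values of $\Upsilon$ and $\CE$ for these channels. The two hard steps have a common cause. For a nonunital qubit channel, a feasible point with $\Tr R>1$ and a nonzero Hermitian matrix orthogonal to $S$ would each produce a nonzero operator $V\ge0$ with $JV=0$. The partial trace $\Tr_AV$ would be a multiple of $I$ in the first case and $\cN(I)$ in the second, and Lemma~\ref{Lem:key} excludes both.

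That lemma uses dimension two in the identity~(\ref{eq:flip}) and in the invertibility of $D$. The restriction is necessary for Theorem~\ref{Thm:nonunital}: the qutrit channel that measures in the computational basis and replaces the outcome $2$ by $1$ is nonunital, yet it transmits one bit perfectly. Our argument does not determine $\CQ$ for nonunital qubit channels, which can be positive~\cite{PL15}. Semidefinite upper bounds on $\CQ$ for general channels were recently obtained in Ref.~\cite{LL26}.

\end{document}
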